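# Accelerated global convergence of a modified Newton method with few Jacobians for monotone systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Modified Newton methods, such as the modified Newton-HSS method, use each Jacobian matrix more than once. We study how much this can achieve far from the solution. Let $F$ be $\mu$-strongly monotone on $\mathbb R^n$ with an $L$-Lipschitz Jacobian, let the initial error be at most $R$, and put $h=LR/\mu\ge1$. If a frozen Jacobian is treated as an inexact one, a bounded number of Jacobians leads to a number of steps proportional to $h$. We break this linear bound. For every $\varepsilon>0$, given $L,\mu,R$, our method reaches the region of Newton convergence with $O_\varepsilon(1)$ Jacobians and $O_\varepsilon(h^{5/6+\varepsilon})$ function values and matrix-vector products with the Hermitian part of $F'$. The constants do not depend on the dimension or on $\|F'\|$. The proof rests on a new inequality, by which the Hermitian parts of the Jacobians along a segment control the change of the skew-Hermitian part. We also obtain a trade-off between Jacobians and cheap operations for merely monotone systems. For convex-concave saddle-point problems, gradients can replace the products. A lower bound for deterministic methods on monotone systems shows that the exponent $5/6$ in this trade-off cannot be lowered below $1/2$.

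**Keywords** Hermitian and skew-Hermitian splitting · Modified Newton method · Monotone equations · Positive-definite Jacobian matrices · Global convergence · Oracle complexity

## 1 Introduction

This paper concerns the cost of solving a large system

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has a positive definite or semidefinite, generally nonsymmetric, Jacobian. Complex systems are included by identifying $\mathbb C^n$ with $\mathbb R^{2n}$. We write

$$H(x)=\tfrac12\big(F'(x)+F'(x)^T\big),\qquad S(x)=\tfrac12\big(F'(x)-F'(x)^T\big)$$

for the Hermitian and skew-Hermitian parts of the Jacobian.

Bai, Golub and Ng [1] based the HSS iteration for linear systems on this splitting, and Bai and Guo [2] used it inside Newton's method. Wu and Chen [3] then let each Jacobian serve for two steps of the form

$$x_{j+1}=x_j-F'(z)^{-1}F(x_j).\tag{2}$$

Their local and semilocal theorems require a good starting point, and their global theorem gives no bound on the work. This leaves the question of how much a reused Jacobian is worth globally.

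We count two kinds of operations. A *Jacobian evaluation* provides the whole matrix $F'(z)$, which may then be factorized and reused. A *cheap operation* provides $F(x)$, $H(x)u$ and $S(x)u$ for given $x$ and $u$. With automatic differentiation it costs a small multiple of one function value.

Suppose that $H(x)\succeq\mu I$ everywhere, that $F'$ is $L$-Lipschitz, and that $\|x_0-x_*\|\le R$. Put $h=LR/\mu$. Up to logarithms, the following bounds are known.

- With a new Jacobian at every step, the Newton proximal extragradient method [4] needs $h^{2/3}$ steps. Recent accelerated methods need $h^{2/5}$, which is optimal for monotone problems in the corresponding residual formulation [5, 6]; see also [7].
- Lazy updates were analysed for minimization in [8], and near-optimal bounds for convex minimization appear in [9]. For monotone equations, Chen, Liu and Zhang [10] need $m+(mh)^{2/3}$ steps when each Jacobian is used $m$ times.
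- With a single Jacobian, the remainder $F(x)-F'(x_0)x$ is $O(LR)$-Lipschitz in the relevant ball. Tseng's splitting method [11] then needs $h$ steps. The theory of inexact Jacobians [12] gives the same order.

The last bound cannot be improved if the frozen matrix is only known to be accurate to within $LR$. Indeed, the zero matrix is that accurate for every linear system of norm $LR$, and such systems require order $h$ products [13].

We show that an exact but outdated Jacobian is more useful than this. For every $\varepsilon>0$, a number of Jacobians depending only on $\varepsilon$, together with

$$O_\varepsilon\big(h^{5/6+\varepsilon}\big)$$

cheap operations, suffices to reach the region where (2) converges (Theorem 5.1).

For monotone systems, let $\kappa=LR^2/tol$. We obtain $\|F(x)\|\le tol$ with $O_\varepsilon(k)$ Jacobians and

$$O_\varepsilon\Big(k\,(\kappa/k^{5/2})^{5/6+\varepsilon}+k\ln 2k\Big)\tag{3}$$

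cheap operations, for any $k\ge1$ (Theorem 5.2). Thus a bounded number of Jacobians gives residual rates in the number $N$ of cheap operations arbitrarily close to $N^{-6/5}$, in place of $N^{-1}$. At $k=\kappa^{2/5}$, (3) recovers the optimal second-order bound up to a logarithm.

The reason is that monotonicity ties $S$ to $H$, in the spirit of Korn's inequality. Between two points with small residuals, $S$ can change substantially only in directions in which $H$ is large somewhere on the connecting segment (Theorem 3.1). A pointwise curvature estimate from monotonicity is used in [7] under a Lipschitz second derivative. Our estimate concerns long segments and needs only a Lipschitz Jacobian. It yields a symmetric preconditioner for the error of the frozen Jacobian, and symmetric matrices can be inverted at the conjugate gradient rate.

Section 2 describes the method. Section 3 proves the inequality for the skew-Hermitian part, and Section 4 analyses a stage that uses one Jacobian. Section 5 contains the global theorems and Section 6 a lower bound. Section 7 treats saddle-point problems, and Section 8 concludes.

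## 2 The averaged modified Newton method

**Assumption 2.1** *The map $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and satisfies the following conditions, with known constants $\mu\ge0$ and $L,R>0$.*

(A1) *(THE MONOTONICITY CONDITION) $H(x)\succeq\mu I$ for all $x$.*

(A2) *(THE LIPSCHITZ CONDITION) $\|F'(x)-F'(y)\|\le L\|x-y\|$ for all $x,y$.*

(A3) *(THE SOLVABILITY CONDITION) $F$ has a zero $x_*$ with $\|x_0-x_*\|\le R$.*

Arithmetic is exact and unmarked norms are Euclidean. The letter $C$ denotes absolute constants, and $C_\varepsilon$ denotes constants depending only on $\varepsilon$. For a symmetric positive definite matrix $P$, put

$$\|u\|_P=\langle Pu,u\rangle^{1/2},\qquad [A]_P=\sup_{u,v\ne0}\frac{|\langle Au,v\rangle|}{\|u\|_P\|v\|_P}.$$

We use the following standard facts [14, 15]. Let $G$ be continuous on $\mathbb R^n$ with $\langle G(x)-G(y),x-y\rangle\ge\mu\|x-y\|^2$.

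- If $\mu>0$, then $G$ has a unique zero and $\mu\|x-y\|\le\|G(x)-G(y)\|$.
- For $\mu\ge0$ and $\nu>0$, the resolvent $J=(I+G/\nu)^{-1}$ is everywhere defined and has Lipschitz constant $\nu/(\nu+\mu)$.
- Every zero $x_*$ of $G$ satisfies $\|J(y)-y\|\le\|y-x_*\|$.

Our inner linear solver is a version of the accelerated gradient and skew-symmetric splitting scheme of Chen and Wei [16]. It solves $(P+W)w=b$, where $W$ is skew-symmetric, $P$ and $M$ are symmetric positive definite, and $a^2M\preceq P\preceq M$ with $0<a\le1$.

**Algorithm 2.1** (inner splitting iteration)

Start from $x=v=0$ and repeat:

1. Set $y=(x+av)/(1+a)$.
2. Solve $aM(v^+-v)+a^2M(v^+-y)+Py+Wv^+=b$ for $v^+$.
3. Set $x^+=(x+av^+)/(1+a)$.

Each step needs one product with $P$ and one solve with the fixed matrix $(a+a^2)M+W$.

**Lemma 2.1** *After $j$ steps, $\|x-w\|_P^2\le2(1+a)^{-j}\|w\|_P^2$.*

*Proof* Change coordinates so that $M=I$, and subtract $w$ from all iterates so that $b=0$. Put $f(x)=\frac12\|x\|_P^2$ and $E=f(x)+\frac{a^2}2\|v\|^2$. The inner product of step 2 with $av^+$ gives

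$$a^2\langle v^+-v,v^+\rangle+a^3\langle v^+-y,v^+\rangle+\langle Py,av^+\rangle=0.$$

The first two terms add up to at least

$$\tfrac{a^2}2\big((1+a)\|v^+\|^2-\|v\|^2+\|v^+-v\|^2\big)-\tfrac{a^3}2\|y\|^2.$$

Since $av^+=(1+a)(x^+-y)+(y-x)+ay$ and $P\preceq I$, the third term is at least

$$(1+a)f(x^+)-f(x)+af(y)-\tfrac{1+a}2\|x^+-y\|^2.$$

Now $f(y)\ge\frac{a^2}2\|y\|^2$ and $x^+-y=a(v^+-v)/(1+a)$. Hence $(1+a)E^+\le E$. Initially $E\le\|w\|_P^2$. □

We next describe a stage that evaluates one Jacobian, at a point $z$. Let $\mu>0$, let $0<\theta\le1$, and let $D$ satisfy $\|F(z)\|\le\mu D$ and $LD\ge\mu$. Set

$$\tau=\Big(\frac{\mu}{LD}\Big)^{1/3},\quad \rho=\tau D,\quad \delta=3L\rho,\quad \nu=\frac\mu\tau=\frac{\delta\tau}3,\quad q=\Big\lceil\log_2\frac2\tau\Big\rceil,$$

$$\alpha=\frac{\theta^2\tau}{100},\qquad \Lambda=\frac{500}\theta,\qquad \chi=\frac{\alpha\theta}{21q\Lambda}.$$

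Write $p_t(x)=z+t(x-z)$ and define

$$\mathcal T=\{2^{-j},\,1-2^{-j}:1\le j\le q\}\cup\{1\},\qquad P(x)=\sum_{t\in\mathcal T}\big(H(p_t(x))+\delta I\big).\tag{4}$$

The set $\mathcal T$ has $2q$ elements. The stage works with the averaged map

$$G(x)=F(x)+\alpha\sum_{t\in\mathcal T}t^{-1}F(p_t(x)),\tag{5}$$

whose Jacobian contains the Hermitian parts that occur in $P(x)$. The frozen Jacobian enters through

$$S_0=(1+2q\alpha)S(z),\qquad M=2q\big(H(z)+8LD\,I\big).$$

**Algorithm 2.2** AMN (averaged modified Newton method)

1. Evaluate $F'(z)$. Set $a_0=z$, $K=\lceil2\tau^{-1}\ln(8/\theta)\rceil$ and $K'=\lceil8\chi^{-1}\ln(60K/\theta^2)\rceil$.
2. For $i=0,\dots,K-1$ do:

   2.1. Put $P=P(a_i)$, $\Phi(x)=G(x)+\nu(x-a_i)$ and $B(x)=\Phi(x)-S_0x$.

   2.2. Starting from $x=a_i$, repeat $K'$ times
   $$y=x-(2\Lambda P+S_0)^{-1}\Phi(x),\qquad x^+=y-(2\Lambda P)^{-1}\big(B(y)-B(x)\big).\tag{6}$$
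   Divide both linear systems by $2\Lambda$. Solve them by $j$ steps of Algorithm 2.1, with the above $M$ and $a=(\tau/6)^{1/2}$, where $j$ is least with $2(1+a)^{-j}\le(\chi/48)^2$.

   2.3. Call the result $a_{i+1}$.
3. Return $a_K$.

Formula (6) is Tseng's iteration [11] in the metric $P$. The matrix $P$ is never formed. Only two matrices are factorized during the stage, and both are linear combinations of $I$, $H(z)$ and $S(z)$.

## 3 Variation of the skew-Hermitian part

In this section we use only (A1) with $\mu=0$, and (A2).

**Lemma 3.1** *Let $x,e\in\mathbb R^n$ and $\delta>0$ satisfy*

$$\langle F(x+2e)-F(x-2e),e\rangle\le\delta^3/L^2.$$

*Then*

$$[F'(x\pm e)-S(x)]_{H(x)+\delta I}\le176.$$

The length of $e$ does not appear in this bound.

*Proof* By symmetry it suffices to treat $x+e$. Subtracting a constant and a skew-symmetric linear map from $F$ affects neither monotonicity nor the hypothesis. We may therefore assume $x=0$, $F(0)=0$ and $S(0)=0$. Put

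$$\eta=\delta^3/L^2,\qquad \mathcal E=\{w:\|w\|^2_{H(0)+\delta I}\le\eta\}.$$

Vectors in $\mathcal E$ have length at most $\delta/L$, so Taylor's formula gives

$$|\langle F(u),v\rangle|\le|\langle H(0)u,v\rangle|+\tfrac L2\|u\|^2\|v\|\le\tfrac32\eta\qquad(u,v\in\mathcal E).\tag{7}$$

Let $g_\pm=F(\pm2e)$. Monotonicity gives $\langle g_-,e\rangle\le0\le\langle g_+,e\rangle$, so both numbers have modulus at most $\eta$. For $w\in\mathcal E$, monotonicity between $w$ and $\pm2e$ yields

$$A_\pm(w):=\langle g_\pm,w\rangle\pm2\langle F(w),e\rangle\le\pm2\langle g_\pm,e\rangle+\langle F(w),w\rangle\le\tfrac72\eta.$$

The sum $A_+(w)+A_-(w)=\langle g_++g_-,w\rangle$ is linear in $w$ and at most $7\eta$ on the symmetric set $\mathcal E$. It is therefore at least $-7\eta$, and

$$A_+(w)\ge-\tfrac{21}2\eta\qquad(w\in\mathcal E).\tag{8}$$

Take $u,v\in\frac14\mathcal E$ and put $w=2(u-v)\in\mathcal E$. Add the monotonicity inequalities for the pairs $(e+u,w)$ and $(e+u,2e)$:

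$$2\langle F(e+u),v\rangle\ge\langle F(w),e+u-w\rangle+\langle g_+,u-e\rangle.$$

Substituting $u=v+w/2$ in the last term and using (7) and (8), we get

$$\langle2F(e+u)-g_+,v\rangle\ge\tfrac12A_+(w)+\langle F(w),u-w\rangle-\langle g_+,e\rangle\ge-10\eta.$$

The same holds with $-v$ in place of $v$, so the left side has modulus at most $10\eta$. Subtracting the case $u=0$ gives $|\langle F(e+u)-F(e),v\rangle|\le10\eta$. Taylor's formula at $e$ then gives $|\langle F'(e)u,v\rangle|\le11\eta$ for $u,v\in\frac14\mathcal E$. By homogeneity, this is the assertion. □

**Theorem 3.1** *Let $z,x\in\mathbb R^n$, $\delta>0$ and an integer $q\ge1$ satisfy*

$$\langle F(x)-F(z),x-z\rangle\le\delta^3/L^2,\qquad 2^{-q}L\|x-z\|\le\delta.$$

*With $\mathcal T$ and $P(x)$ as in (4),*

$$[F'(p_t(x))-S(z)]_{P(x)}\le360\qquad\text{for all }t\in\mathcal T.$$

*Proof* Write $p_t=p_t(x)$ and $P_t=H(p_t)+\delta I$. For $t\in\mathcal T\setminus\{1\}$ put $e=\frac12\min\{t,1-t\}(x-z)$. The points $p_t\pm2e$ lie on the segment $[z,x]$. Since $s\mapsto\langle F(p_s),x-z\rangle$ is nondecreasing, Lemma 3.1 applies at $p_t$. Taking skew-symmetric parts gives

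$$[S(p_t\pm e)-S(p_t)]_{P_t}\le176.\tag{9}$$

Now telescope $S(p_t)-S(z)$ along the parameters

$$0,\ 2^{-q-1},\ 2^{-q},\ \dots,\ \tfrac14,\ \tfrac12,\ \tfrac34,\ \dots,\ 1-2^{-q},\ 1-2^{-q-1},\ 1.$$

The first and last increments have norm at most $\delta/2$. Every other increment is of the form (9), and each centre is used at most twice. The Cauchy–Schwarz inequality gives

$$\sum_{t\in\mathcal T}\|u\|_{P_t}\|v\|_{P_t}\le\|u\|_{P(x)}\|v\|_{P(x)}.$$

Hence $[S(p_t)-S(z)]_{P(x)}\le353$. Finally, $[H(p_t)]_{P(x)}\le1$. □

## 4 Convergence theorem for a stage with one Jacobian

Throughout this section $\mu>0$, the parameters are those of Algorithm 2.2, and we translate so that $z=0$. Since $2/\tau\le2^q\le4/\tau$,

$$2q\alpha\le\alpha\sum_{t\in\mathcal T}t^{-1}\le3\cdot2^q\alpha\le\theta^2/8.\tag{10}$$

Each term of (5) is monotone. Thus $G$ is $\mu$-strongly monotone, and $\|G(0)\|\le2\mu D$. We first show that averaging moves the zero only slightly.

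**Lemma 4.1** *The zero $\tilde x$ of $G$ satisfies $\|\tilde x\|\le2D$ and $\|\tilde x-x_*\|\le\theta D/2$.*

*Proof* The first bound follows from strong monotonicity. For $0<t\le1$,

$$\langle F(t\tilde x),\tilde x-x_*\rangle=\langle F(t\tilde x),t\tilde x-x_*\rangle+(1-t)\langle F(t\tilde x),\tilde x\rangle\ge(1-t)\langle F(0),\tilde x\rangle\ge-2\mu D^2.$$

With (10), this gives $0=\langle G(\tilde x),\tilde x-x_*\rangle\ge\mu\|\tilde x-x_*\|^2-\mu\theta^2D^2/4$. □

Let $J=(I+G/\nu)^{-1}$. We compare the computed points $a_i$ with the exact proximal points $b_0=0$, $b_{i+1}=J(b_i)$.

**Lemma 4.2** *For all $i\ge0$ and $t\in\mathcal T$,*

$$\|G(b_i)\|\le2\mu D,\quad\|b_i\|\le4D,\quad\|b_{i+1}-b_i\|\le2\rho,\quad[F'(tb_i)-S(0)]_{P(b_i)}\le360.$$

*Proof* We have $G(b_{i+1})=\nu(b_i-b_{i+1})$. Monotonicity between $b_i$ and $b_{i+1}$ therefore gives $\|G(b_{i+1})\|\le\|G(b_i)\|$. This proves the first bound, and the third because $\mu D=\nu\rho$. The second follows from $\mu\|b_i\|\le\|G(b_i)-G(0)\|$. Finally,

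$$\langle F(b_i)-F(0),b_i\rangle\le\langle G(b_i)-G(0),b_i\rangle\le16\mu D^2=16L\rho^3\le\delta^3/L^2,$$

and $2^{-q}L\|b_i\|\le2L\rho\le\delta$. So Theorem 3.1 applies. □

We record three properties of the metric. First, (A2) gives

$$P(x)\preceq(1+r/3)P(y)\qquad\text{if }\|x-y\|\le r\rho.\tag{11}$$

Second, $G'(x)=F'(x)+\alpha\sum_{t}F'(tx)$ and $\nu\ge2\alpha\delta$, so

$$\langle(G'(x)+\nu I)u,u\rangle\ge(\alpha/q)\|u\|_{P(x)}^2.\tag{12}$$

Third, put $\sigma^2=3q\nu/\alpha=100q\delta/\theta^2$. From $P(x)\succeq2q\delta I$ we get

$$\|u\|\le\sqrt{50}\,\|u\|_{P(x)}/(\sigma\theta).\tag{13}$$

**Lemma 4.3** *Let $c=J(a_i)$ and $P=P(a_i)$. If $\|a_i-b_i\|\le\rho/2$ and $\|a_i-c\|_P\le4\sigma\rho$, then*

$$\|a_{i+1}-c\|_P\le\frac{\theta^2\sigma\rho}{15K}.$$

*Proof* The point $c$ is the zero of $\Phi$. Since $J$ is nonexpansive, $\|c-b_{i+1}\|\le\rho/2$. By (13), every point of the ellipsoid

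$$\mathcal B=\{x:\|x-c\|_P\le8\sigma\rho\}$$

lies within $60\rho/\theta$ of both $a_i$ and $b_i$. On $\mathcal B$, (11) and (12) therefore give

$$\langle\Phi'(x)u,u\rangle\ge\frac{\alpha\theta}{21q}\|u\|_P^2=\chi\Lambda\|u\|_P^2.\tag{14}$$

Next,

$$B'(x)=F'(x)-S(0)+\alpha\sum_{t\in\mathcal T}\big(F'(tx)-S(0)\big)+\nu I.$$

For $x\in\mathcal B$ we have $\|F'(tx)-F'(tb_i)\|\le20\delta/\theta$. Also $P(b_i)\preceq\frac76P$ and $\nu I\preceq\delta I\preceq P$. Lemma 4.2 and (10) yield

$$[B'(x)]_P\le\tfrac98\big(420+20/\theta\big)+1\le\Lambda.\tag{15}$$

Consider one step of (6), first with exact solves, from a point with $\|x-c\|_P\le4\sigma\rho$. We have

$$(2\Lambda P+S_0)(y-c)=2\Lambda P(x-c)-\big(B(x)-B(c)\big).$$

Since $S_0$ is skew-symmetric, (15) gives $\|y-c\|_P\le\frac32\|x-c\|_P$. Thus $y\in\mathcal B$, and $\|x^+-y\|_P\le\frac12\|x-y\|_P$. Moreover, $x^+=x-(2\Lambda P)^{-1}\Phi(y)$. By (14),

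$$\begin{aligned}\|x^+-c\|_P^2&=\|x-c\|_P^2-\|x-y\|_P^2+\|x^+-y\|_P^2-\Lambda^{-1}\langle\Phi(y),y-c\rangle\\&\le\|x-c\|_P^2-\tfrac34\|x-y\|_P^2-\chi\|y-c\|_P^2\\&\le(1-\chi/2)\|x-c\|_P^2.\end{aligned}$$

It remains to account for the inexact solves. We have $\|a_i\|\le\frac92D$ and $\delta\le3LD$, so

$$P\preceq M\preceq P+25qLD\,I\preceq(6/\tau)P.$$

By Lemma 2.1, each solve has relative error at most $\omega=\chi/48$ in the $P$-norm. The error in $y$ is then at most $\frac52\omega\|x-c\|_P$, so the computed $y$ lies in $\mathcal B$. By (15), the total error in $x^+$ is at most $6\omega\|x-c\|_P$.

Each computed step therefore multiplies $\|x-c\|_P$ by at most $1-\chi/4+6\omega=1-\chi/8$. After $K'$ steps the factor is at most $\theta^2/(60K)$. □

**Theorem 4.1** *Let (A1) and (A2) hold with $\mu>0$. Suppose that $\|F(z)\|\le\mu D$, $h_D=LD/\mu\ge1$ and $0<\theta\le1$. Then Algorithm AMN returns a point within $2\theta D$ of $x_*$. It uses one Jacobian and at most*

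$$C\,h_D^{5/6}\,\theta^{-4}\ln^5(8h_D/\theta)$$

*cheap operations and solves with its two frozen matrices.*

*Proof* We show by induction that, for $0\le i\le K$,

$$\|a_i-b_i\|\le\frac{i\theta\rho}{2K},\qquad\|a_i-b_i\|_{P(b_i)}\le\sigma\rho.\tag{16}$$

This is clear for $i=0$. Assume it for some $i<K$, and let $c=J(a_i)$. For $u,u'$ within $4\rho$ of $b_i$, (11) and (12) give

$$\nu\sigma^{-2}\|u-u'\|_{P(b_i)}^2\le\langle G(u)-G(u'),u-u'\rangle+\nu\|u-u'\|^2.$$

For the pair $(b_{i+1},b_i)$, the right side equals $-\langle G(b_i),b_{i+1}-b_i\rangle\le4\nu\rho^2$. For the pair $(c,b_{i+1})$, it equals $\nu\langle a_i-b_i,c-b_{i+1}\rangle\le\nu\rho^2/4$. Hence

$$\|b_{i+1}-b_i\|_{P(b_i)}\le2\sigma\rho,\qquad\|c-b_{i+1}\|_{P(b_i)}\le\sigma\rho/2.$$

It follows that $\|a_i-c\|_{P(a_i)}\le\sqrt{7/6}\cdot\frac72\sigma\rho\le4\sigma\rho$, so Lemma 4.3 applies.

By that lemma and (13), $\|a_{i+1}-c\|\le\theta\rho/(2K)$. Since $\|c-b_{i+1}\|\le\|a_i-b_i\|$, the first part of (16) holds for $i+1$. By (11), $P(b_{i+1})\preceq2P(a_i)$ and $P(b_{i+1})\preceq2P(b_i)$. Therefore

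$$\|a_{i+1}-b_{i+1}\|_{P(b_{i+1})}\le\sqrt2\big(\tfrac1{15}+\tfrac12\big)\sigma\rho\le\sigma\rho,$$

which completes the induction.

The resolvent contracts by the factor $(1+\tau)^{-1}$, so $\|b_K-\tilde x\|\le2D(1+\tau)^{-K}\le\theta D/4$. With (16) and Lemma 4.1, this gives $\|a_K-x_*\|\le2\theta D$.

For the cost, put $\ell=\ln(8h_D/\theta)$. There are $K\le C\tau^{-1}\ell$ outer steps. Each makes $K'\le C\tau^{-1}\theta^{-4}\ell^2$ passes through (6). Each pass needs at most $C\tau^{-1/2}\ell$ products with $P$ or values of $G$, and each of these needs at most $C\ell$ cheap operations. Since $\tau^{-5/2}=h_D^{5/6}$, the bound follows. □

## 5 Global convergence theorems

We begin with the usual Kantorovich-type criterion for the modified Newton iteration.

**Lemma 5.1** *Let (A1) and (A2) hold with $\mu>0$, and suppose that*

$$L\|F(z)\|\le\mu^2/4.\tag{17}$$

*Then every step of (2), started at $z$, at least halves $\|F\|$.*

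*Proof* Suppose the first $j$ steps do so. The lengths of the first $j+1$ steps then sum to at most $2\|F(z)\|/\mu\le\mu/(2L)$. Hence $\|F'(x)-F'(z)\|\le\mu/2$ on $[x_j,x_{j+1}]$, and

$$\|F(x_{j+1})\|\le\tfrac\mu2\|x_{j+1}-x_j\|\le\tfrac12\|F(x_j)\|.\qquad\square$$

Algorithm AMN needs a small residual at its starting point, but it guarantees only a small error at its output. The following recursion supplies the first and repairs the second. Fix $Q>1$.

**Algorithm 5.1** GAMN (global averaged modified Newton method)

The input is $(F,\mu,y,d)$, where $d\ge0$ is an integer. Put $D=\mu Q^d/(2L)$.

1. If $d=0$, return $y-F'(y)^{-1}F(y)$.
2. Put $F_1(x)=F(x)+(Q-1)\mu(x-y)$, and compute $z=\mathrm{GAMN}(F_1,Q\mu,y,d-1)$.
3. Apply AMN to $F$ at $z$, with $3QD$ in place of $D$ and with $\theta=1/(6Q^2)$. Call the result $y'$.
4. Return $\mathrm{GAMN}(F,\mu,y',d-1)$.

**Theorem 5.1** *Let Assumption 2.1 hold with $\mu>0$ and $h=LR/\mu\ge1$. Let $d\ge1$ and $Q=(2h)^{1/d}$. Then $\mathrm{GAMN}(F,\mu,x_0,d)$ returns a point satisfying (17). It uses $2^{d+1}-1$ Jacobians and at most*

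$$C\,2^d\,h^{5/6+9/d}\ln^5(2h)$$

*cheap operations. In particular, for every $\varepsilon>0$, condition (17) is reached with at most $C_\varepsilon$ Jacobians and $C_\varepsilon h^{5/6+\varepsilon}$ cheap operations. With one more Jacobian, each further function value at least halves the residual.*

*Proof* For fixed $Q$, we show by induction on $d$ that the output satisfies (17) whenever $\|y-x_*\|\le D$.

For $d=0$ we have $D=\mu/(2L)$. The Newton iterate $x$ satisfies $\|x-x_*\|\le LD^2/(2\mu)=D/4$. Therefore

$$\|F(x)\|\le\tfrac L2\|x-y\|^2\le\tfrac L2\big(\tfrac54D\big)^2\le\mu^2/(4L).$$

Let $d\ge1$. The map $F_1$ is $Q\mu$-strongly monotone. Its zero is the value at $y$ of a resolvent of $F$, so it lies within $D$ of $y$. The call in step 2 has the same radius $D$. By induction,

$$\|F_1(z)\|\le Q^2\mu^2/(4L)\le Q\mu D.$$

Hence $\|z-y\|\le2D$ and $\|F(z)\|\le3Q\mu D$. Theorem 4.1 gives $\|y'-x_*\|\le D/Q$. This is the radius of the call in step 4, so the induction hypothesis applies again.

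The recursion makes $2^d$ Newton steps and $2^d-1$ calls of AMN, each with one Jacobian. Every call of AMN has $1\le h_D\le3Qh$ and $\theta^{-1}=6Q^2$. It therefore costs at most $Ch^{5/6}Q^9\ln^5(2h)$ cheap operations.

For the remaining assertions, take $d=\lceil18/\varepsilon\rceil$ and use Lemma 5.1. □

We now allow $\mu=0$ and any number of Jacobians. The outer loop in the next proof is an accelerated Halpern iteration with a predictor. This device is known: see [7], where it is credited to X. Zhang et al., and the related methods in [5, 6]. We include the short analysis of the version we need.

**Theorem 5.2** *Let Assumption 2.1 hold with $\mu=0$. Let $\kappa=LR^2/tol\ge1$ and $0<\varepsilon\le1/6$, and let $k\ge1$ be an integer. A point with $\|F(x)\|\le tol$ can be computed with at most $C_\varepsilon k$ Jacobians and*

$$C_\varepsilon\,k\Big((\kappa/k^{5/2})^{5/6+\varepsilon}+\ln2k\Big)$$

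*cheap operations.*

*Proof* Assume $x_0=0$, and put

$$c=\frac{3R}{k^2\,tol},\qquad\beta_t=\frac{2t-1}{t^2},\qquad\eta_t=c(2t-1).$$

Consider first the exact iteration

$$u_0=0,\qquad z_t=(1-\beta_t)u_{t-1},\qquad u_t+\eta_tF(u_t)=z_t\qquad(1\le t\le k).$$

With $w_t=t^2F(u_t)$, we have

$$(t-1)^2(u_t-u_{t-1})=-(2t-1)(u_t+cw_t),\qquad t^2(u_t-u_{t-1})=-(2t-1)(u_{t-1}+cw_t).$$

Monotonicity between $u_t$ and $u_{t-1}$ gives

$$\langle w_t,u_t\rangle+c\langle w_t,w_t-w_{t-1}\rangle\le\langle w_{t-1},u_{t-1}\rangle.$$

For $t=1$ this holds with equality. Summing, and using $\langle w_k,u_k\rangle\ge\langle w_k,x_*\rangle\ge-R\|w_k\|$, we obtain

$$\frac c2\|w_k\|^2+\frac c2\sum_{t=1}^k\|w_t-w_{t-1}\|^2\le R\|w_k\|.$$

Thus $\|F(u_k)\|\le\frac23tol$, and the numbers $e_t=c\|w_t-w_{t-1}\|/R$ satisfy $\sum_te_t^2\le1$. The predictors

$$y_1=0,\qquad y_t=z_t-(\beta_t/\beta_{t-1})(z_{t-1}-u_{t-1})$$

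satisfy $\|y_t-u_t\|=\beta_tRe_t$.

Now mark computed quantities with a tilde, and put

$$\xi=\min\Big\{\frac1{8cLk^2},\frac R{3k^2}\Big\},\qquad F_t(x)=F(x)+\frac{x-\tilde z_t}{\eta_t}.$$

The map $F_t$ is $\eta_t^{-1}$-strongly monotone. We compute $\tilde u_t$ so that $\|F_t(\tilde u_t)\|\le\xi/\eta_t$. Resolvents are nonexpansive, so $\|\tilde u_t-u_t\|\le t\xi$. Consequently

$$\|F(\tilde u_k)\|\le\|F(u_k)\|+(2k+1)\xi/\eta_k\le tol.$$

It remains to count the work. The point $\tilde y_t$ lies within $\beta_tRe_t+4k\xi$ of the zero of $F_t$. The parameter $h$ of this subproblem is therefore at most

$$L\eta_t(\beta_tRe_t+4k\xi)\le12\kappa e_t/k^2+1.$$

Put $\bar h=1+12\kappa/k^{5/2}$. Run the method of Theorem 5.1 on $F_t$ from $\tilde y_t$ with the guesses $h=2^j\bar h$, $j=0,1,\dots$, until (17) holds for $F_t$. A run with a wrong guess is still well defined and has the same preset cost.

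Success occurs at the latest when $2^j\ge\max\{1,e_t\sqrt k\}$. The last indices $j_t$ thus satisfy

$$\sum_t2^{j_t}\le2\sum_t\big(1+e_t\sqrt k\big)\le4k.$$

Since $5/6+\varepsilon\le1$, all runs together use at most $C_\varepsilon k$ Jacobians and $C_\varepsilon k\bar h^{5/6+\varepsilon}$ cheap operations.

After (17) holds, the residual of $F_t$ must still be reduced by a factor of at most $1/(4cL\xi)\le2k^4$. By Lemma 5.1, this takes one Jacobian and at most $C\ln2k$ function values for each $t$. □

**Corollary 5.1** *Under the assumptions of Theorem 5.2, suppose that a Jacobian costs as much as $m\ge1$ cheap operations. Then a point with $\|F(x)\|\le tol$ can be found at total cost at most*

$$C_\varepsilon\big(m+m^{13/25+\varepsilon}\kappa^{2/5}\big)\ln2\kappa.$$

*Proof* Put $\gamma=5/6+\varepsilon$ and $k=\lceil(\kappa/m^{1/\gamma})^{2/5}\rceil$. Then $(\kappa/k^{5/2})^\gamma\le m$, so the cost is at most $C_\varepsilon km\ln2k$. Finally, $1-2/(5\gamma)\le13/25+\varepsilon$. □

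For comparison, the methods with a fresh Jacobian at every step cost $m\kappa^{2/5}$. The lazy method of [10] costs $m+m^{2/3}\kappa^{2/3}$ for the corresponding gap criterion. Using the linear bound $h$ for the subproblems above would give $m+m^{3/5}\kappa^{2/5}$.

## 6 A lower bound

The construction below is a block version of the chains used in [5, 6, 17]. For lazy oracles in convex minimization, see [9].

**Theorem 6.1** *Let $N\ge k\ge1$, $n\ge10N$ and $L,R>0$. For every deterministic method that uses at most $k$ Jacobians and $N$ cheap operations, there is a map $F$ satisfying Assumption 2.1 with $\mu=0$ for which the output $\hat x$ obeys*

$$\|F(\hat x)\|\ge\frac{LR^2}{1500\,k^{1/2}N^2}.$$

*Proof* Take $x_0=0$, and put

$$m=\lceil N/k\rceil,\quad p=3k,\quad s=pm,\quad a=\frac R{\sqrt s},\quad r=\frac a{2p\sqrt m}.$$

On $\mathbb R^m$ define $\psi(y)=y-ry/(\|y\|+r)$. Then $\psi'(0)=0$, and for $y\ne0$,

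$$\psi'(y)=\frac{\|y\|}{\|y\|+r}\,I+\frac{r\,yy^T}{\|y\|(\|y\|+r)^2}.\tag{18}$$

The eigenvalues of this matrix lie in $[0,1]$. Differentiating (18) shows that $\psi'$ is $(6/r)$-Lipschitz.

Let $v_1,\dots,v_s$ be orthonormal. Split the coordinates $\xi_i=\langle x,v_i\rangle$ into $p$ consecutive blocks of length $m$. Apply $\psi$ to each block, and call the resulting coordinates $\psi_i(x)$. Define

$$F(x)=\frac{Lr}6\Big(x-av_1-\sum_{i<s}\psi_i(x)v_{i+1}\Big).$$

This is a positive multiple of the identity minus a nonexpansive map, so (A1) holds with $\mu=0$. Condition (A2) holds by the choice of the factor $Lr/6$. The map $\xi\mapsto(a,\psi_1,\dots,\psi_{s-1})$ sends $[0,a]^s$ into itself. By Brouwer's theorem, $F$ has a zero of norm at most $a\sqrt s=R$.

We choose the $v_i$ during the run. Each is taken orthogonal to its predecessors and to all vectors submitted so far. Suppose that $v_1,\dots,v_j$ are fixed when a query arrives.

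- By (18), the answer to a cheap operation involves only $v_1,\dots,v_{j+1}$.
- A Jacobian involves at most $m$ new vectors, because $\psi'$ vanishes on every block with no index at most $j$.

At most $N+km<s$ vectors are fixed in this way. Choose the others orthogonal to $\hat x$ as well. There is room for all these choices, since $s+2N+k+1\le10N$.

At $\hat x$ we have $\xi_s=0$. On each block, $\sum|\xi_i-\psi_i|\le r\sqrt m$. Therefore

$$\frac6{Lr}\Big|\sum_{i\le s}\langle F(\hat x),v_i\rangle\Big|=\Big|a-\sum_{i<s}(\xi_i-\psi_i)\Big|\ge a-pr\sqrt m=\frac a2.$$

It follows that

$$\|F(\hat x)\|\ge\frac{Lra}{12\sqrt s}=\frac{LR^2}{24p^{5/2}m^2}.$$

Now use $p=3k$ and $m\le2N/k$. □

Thus $N$ must be at least of order $k(\kappa/k^{5/2})^{1/2}$. This has the form of the main term in (3), with $1/2$ in place of $5/6+\varepsilon$.

## 7 An example: saddle-point problems

Let $f(x,y)$ be convex in $x$ and concave in $y$ on the whole space, with an $L$-Lipschitz Hessian and a saddle point. Then $F=(\nabla_xf,-\nabla_yf)$ satisfies Assumption 2.1.

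**Corollary 7.1** *For such $F$, Theorems 5.1 and 5.2 and Corollary 5.1 hold, under their stated assumptions, with gradient evaluations as the only cheap operations.*

*Proof* With $\Sigma=\mathrm{diag}(I,-I)$ we have $F'^T=\Sigma F'\Sigma$. Hence

$$Hu=\tfrac12\big(F'u+\Sigma F'\Sigma u\big).$$

A forward difference with step $t$ approximates $F'u$ to within $Lt\|u\|^2/2$. Three gradients therefore give $Hu$ to any prescribed accuracy.

Products with Jacobians that have not been evaluated are needed only to form $Py$ in Algorithm 2.1. Work in the coordinates $M=I$, and let $E$ and $w$ be as in Lemma 2.1. An error $e$ in $Py$ changes $v^+$ by at most $\|e\|/a$ and $x^+$ by at most $\|e\|$. Thus

$$\sqrt{E^+}\le(1-a/4)\sqrt E+\|e\|.$$

The quantity $\|b\|/(1+\|W\|)$ is a known lower bound for $\|w\|$, and $\|w\|_P\ge a\|w\|$. We can therefore choose the difference steps so that $\|e\|\le a\omega\|w\|_P/16$, where $\omega=\chi/48$. Then $Ca^{-1}\ln(1/\omega)$ steps give relative error at most $\omega$ in the $P$-norm. This is all that Lemma 4.3 requires. □

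## 8 Conclusions

For globally monotone systems with a Lipschitz Jacobian, reusing Jacobians gives a polynomial acceleration far from the solution. In the strongly monotone case, a bounded number of Jacobians reduces the number of cheap operations from order $h$ to order $h^{5/6+\varepsilon}$. The gain comes from the Hermitian and skew-Hermitian splitting: by Theorem 3.1, the Hermitian parts along a segment precondition the error of the frozen skew-Hermitian part.

We have not determined the optimal exponent in (3), which lies between $1/2$ and $5/6$. For general monotone systems the method needs products with $H(x)$, and we do not know whether function values alone suffice. The constants are large, and the number of Jacobians grows like $2^{O(1/\varepsilon)}$. The results are complexity bounds, and we make no claim about numerical performance.
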